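# The Price of Alignment in the Multivariate Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate information bottleneck is a single-letter principle: it compresses one sample at a time. Encoders that work on blocks can beat such principles, even after binning is allowed, by applying matched codes to the same samples. We determine how much agreement about the order of the samples this requires.

Consider $k$ arbitrary encoders that observe $n$ independent samples of a finite-alphabet source, each in its own order. The designer chooses the joint law of the orders, and only the decoder sees their realization. If the multi-information of the orders is $\alpha n\log n$, with $\alpha<1$, then the rates and distortions lie asymptotically in $1-\alpha$ times the Berger–Tung region. In the worst case over sources, this factor is optimal for every $\alpha$. The same law holds at scale $n\log w$ when each sample is known to lie among $w$ positions, however slowly $w$ grows.

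We also obtain a coding theorem for the multivariate bottleneck, with error $O(\alpha)+o(1)$. It applies to target networks in which each compression variable always appears together with the same other variables. These include the symmetric and parallel bottlenecks.

## 1 Introduction

The information bottleneck [15] compresses one variable while keeping information about another. Its tradeoff is also the exact limit for compressing long blocks of samples [18]. Friedman, Mosenzon, Slonim and Tishby [6] extended the method to several compression variables, specified by two Bayesian networks. They proposed reading the extension as a rate–distortion principle, which raises the question of which coding problem it solves.

With several encoders, block codes have two advantages over single-letter ones. The first is *binning* [14], which removes redundancy between descriptions that are decoded together. Its effect has a single-letter expression, and in distributed lossy compression it leads to the Berger–Tung region [1, 16].

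The second advantage is much less understood. Körner and Marton [9] showed that two encoders can do far better by applying the same linear code to their observations. Other constructions exploit common components [17] or short matched blocks [13]. Single-letter converses therefore need special structure, such as logarithmic loss with conditionally independent observations [3].

All these constructions rely on *alignment*: the encoders agree on which of their inputs come from the same sample. Specifying this agreement for two encoders takes about $n\log n$ nats, far more than the data themselves. One might hope that a small part of it is enough, for instance by using codes with very large symmetry groups.

Our main result is that it is not. For finite-alphabet memoryless sources and $\alpha<1$, an alignment of $\alpha n\log n$ nats is asymptotically worth no more than being excused from $\alpha n$ of the samples. The remaining samples obey the Berger–Tung bound. This holds for any number of encoders, for arbitrary codes, and for any law of the orders, including one designed together with the codes. The Körner–Marton problem shows that the exchange rate cannot be improved in general. For a class of networks that contains all the examples of [6], the same method identifies the bottleneck Lagrangian, corrected for binning, as the exact limit of codes whose alignment is $o(n\log n)$.

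The closest earlier work we know is that of Shirani and Pradhan [13]. They define single-letter code ensembles by permutation invariance and further independence conditions, and bound the correlation between the outputs of such codes. We assume no symmetry or independence within a code. Nor would it suffice to analyze uniformly random orders and apply concentration of measure. That approach reaches sets of orders of density $e^{-cn}$, whereas our sets have density about $n^{-\alpha n}$.

## 2 The Multivariate Bottleneck

All source and message alphabets are finite, and logarithms are natural. Let $X$ be the tuple of observed variables, with law $P$. The network $G_{in}$ assigns to each compression variable $T_j$, $j=1,\dots,k$, a set of parents $U_j\subseteq X$. We take $k\ge2$. The variables $T_j$ are produced by independent channels $P(T_j\mid U_j)$. For $J\subseteq[k]$ we write $T_J=(T_j)_{j\in J}$ and $\bar J=[k]\setminus J$. The *multi-information* of $V_1,\dots,V_s$ is
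$$\mathcal I(V_1,\dots,V_s)=\sum_i H(V_i)-H(V_1,\dots,V_s).$$

A second network $G_{out}$ specifies what should be preserved. Up to an additive constant, the principle of [6] minimizes
$$\mathcal L=\sum_j I(T_j;U_j)-\beta\,\mathcal I^{G_{out}},\qquad \mathcal I^{G_{out}}=\sum_V I(V;\mathrm{Pa}(V)),$$
where $V$ ranges over the nodes of $G_{out}$ and $\beta\ge0$.

For each node $V$ that has parents, we call the sets $\{V\}$ and $\mathrm{Pa}(V)$ *contexts*. We say that $G_{out}$ is *simple* if no compression variable belongs to two different contexts. If $T_j$ belongs to none, we give it the context $\{T_j\}$. In a simple network, the contexts that contain compression variables have the form $T_J\cup A_J$, where the sets $J$ partition $[k]$ and $A_J\subseteq X$.

Binning saves the multi-information within each context. With $A_J$ treated as one variable, the corrected Lagrangian is
$$\mathcal L^\flat=\mathcal L-\sum_J\mathcal I\big((T_j)_{j\in J},A_J\big)=\sum_J I(T_J;X\mid A_J)-\beta\,\mathcal I^{G_{out}}.$$
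We write $\mathcal L^*$ for its infimum over all channels $P(T_j\mid U_j)$.

## 3 Block Codes and Alignment

Each encoder reads an array of length $n$. A *matching* $\tau$ records which entries belong together. It is a set of $n$ *edges* $r=(r_1,\dots,r_k)\in[n]^k$ that covers every position of every array once. Each edge carries an independent sample of $P$, and the array $\xi_j$ holds the value $U_j$ of that sample at position $r_j$.

A *block code* consists of a law for $\tau$ and $k$ encoders. Encoder $j$ is an arbitrary channel from $\xi_j$ to a message $T_j$, and it uses only private randomness. Its *rate* is
$$R_j=I(T_j;\xi_j)/n,$$
which is at most $1/n$ times the logarithm of the number of messages. The decoder sees $\tau$ and the messages. The block Lagrangian is
$$\mathcal L_n=\sum_jR_j-\frac\beta n\sum_V I(V;\mathrm{Pa}(V)\mid\tau),$$
where each observed variable now stands for its $n$ values.

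**Definition 3.1:** *A block code has slack $w$, where $2\le w\le n$, and alignment $\alpha$ if the following hold.*

1. *There are fixed lists $\Gamma_j(s)\subseteq[n]$ of size at most $w$ such that every edge satisfies $r_j\in\Gamma_j(r_1)$ for all $j\ge2$.*
2. *$H(\tau)\ge(k-1-\alpha)\,n\log w$.*

The lists allow an entropy of at most $(k-1)n\log w$, and $\alpha$ measures how much of it has been given up.

**Example 3.2:** For $w=n$ the first condition is vacuous. Number the samples uniformly at random, and let $\Pi_j$ be the order in which encoder $j$ receives them. Then
$$\mathcal I(\Pi_1,\dots,\Pi_k)=(k-1)\log n!-H(\tau).$$
So, up to $O(1/\log n)$, the alignment is the multi-information of the orders divided by $n\log n$.

**Example 3.3:** Cut the arrays into windows of length $w$, and shuffle each window of each array independently and uniformly. This model of timing jitter has slack $w$ and alignment $O(1/\log w)$, however large $n$ is.

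## 4 A Coding Theorem for the Bottleneck

**Theorem 4.1:** *Let $P$, $G_{in}$, $\beta$ and a simple $G_{out}$ be given. There are a constant $c$ and a function $\varepsilon(w)$, tending to $0$ as $w\to\infty$, such that every block code with slack $w$ and alignment $\alpha$ satisfies*
$$\mathcal L_n\ge\mathcal L^*-c\,\alpha-\varepsilon(w).$$
*Conversely, there are encoders with $\mathcal L_n\le\mathcal L^*+o(1)$, as $n\to\infty$, under every matching.*

The proof is in Appendix A. Neither $c$ nor $\varepsilon$ depends on $n$ or on the code.

**Example 4.2:** In the *symmetric* bottleneck, $T_A$ compresses $A$ and $T_B$ compresses $B$. The target network has edges $T_A\to A$, $T_A\to T_B$ and $T_B\to B$. All contexts are singletons, so $\mathcal L^\flat=\mathcal L$. The Lagrangian of [6] is therefore the exact block limit when $w\to\infty$ and $\alpha\to0$. For aligned codes, the same expression appears as an inner bound in [8, 11].

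**Example 4.3:** Let $T_1$ and $T_2$ jointly predict $B$, as in the *parallel* bottleneck. Their context is $\{T_1,T_2\}$, and
$$\mathcal L^\flat=I(T_1,T_2;U_1,U_2)-\beta I(T_1,T_2;B).$$
When $U_1\ne U_2$ this is a distributed bottleneck. The converse in [3] requires $U_1$ and $U_2$ to be independent given $B$. Theorem 4.1 allows any joint law and limits the alignment instead.

## 5 Analogous Theorem for Distortion

For distortion constraints we can find the optimal constant. Let $d_1,\dots,d_q$ be nonnegative real-valued distortion measures on $X$, with finite reconstruction alphabets. The decoder estimates the sample on every edge, and $D_t$ denotes its expected average distortion under $d_t$.

The *Berger–Tung region* $\mathcal R$ is the closed convex hull of the vectors $(R,D)$ for which there are independent channels $P(W_j\mid U_j)$ and maps $\phi_t$ with
$$\sum_{j\in S}R_j\ge I(W_S;U_S\mid W_{\bar S})\quad(S\subseteq[k]),\qquad D_t\ge E\,d_t(X,\phi_t(W)).$$

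**Theorem 5.1:** *Let $P$, the sets $U_j$ and the distortion measures be given. There is a function $\varepsilon(w)$, tending to $0$ as $w\to\infty$, such that every block code with slack $w$ and alignment $\alpha<1$ satisfies*
$$(R,D)+\varepsilon(w)\mathbf 1\in(1-\alpha)\,\mathcal R.$$
*Conversely, every point of $\mathcal R$ is asymptotically achievable with $w\to\infty$ and $\alpha\to0$.*

The proof is in Appendix A. The theorem also constrains ordinary codes, with no randomness in the model.

**Corollary 5.2:** *Suppose that $0<\alpha<1$ and $(R,D)\notin(1-\alpha)\mathcal R$. For large $n$, any fixed encoders with rates at most $R$ attain distortions at most $D$ under fewer than $n^{(k-1-\alpha)n}$ of the $(n!)^{k-1}$ matchings.*

Otherwise the uniform law on those matchings would have slack $n$ and alignment $\alpha$, contradicting the theorem because $\mathcal R$ is closed. Thus a code that beats Berger–Tung by a fixed margin does so under only an $n^{-\Omega(n)}$ fraction of the matchings.

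**Example 5.3 (the factor $1-\alpha$ is optimal):** Let $U_1,U_2$ be fair bits that differ with probability $p\in(0,\frac12)$. The decoder estimates $U_1\oplus U_2$ under Hamming distortion. Write $h$ for the binary entropy of $p$.

Given the outputs of independent channels, every posterior $\pi$ of $(U_1,U_2)$ satisfies
$$p^2\,\pi(00)\pi(11)=(1-p)^2\,\pi(01)\pi(10).$$
If such a $\pi$ determines the sum, it is a point mass. By compactness, for every $\eta>0$ there is $c_\eta$ such that $H(\pi)$ is at most $\eta$ plus $c_\eta$ times the error probability under $\pi$. It follows that points of $\mathcal R$ with $D=0$ have
$$R_1+R_2\ge H(U_1,U_2)=\log2+h.$$

Now align $(\alpha-o(1))n$ positions and shuffle the rest in windows of length $w\to\infty$. On the aligned part, the codes of [9] recover the sums with vanishing error at rate $h+o(1)$ per encoder. On the rest, use Slepian–Wolf coding. The code has alignment $\alpha$, and its sum rate tends to
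$$(1-\alpha)(\log2+h)+2\alpha h.$$
The ratio to $\log2+h$ tends to $1-\alpha$ as $p\to0$. So no larger factor is valid for all sources.

## 6 Outline of the Argument

The proof has three steps. First, we reduce to a large set of matchings and delete about $\alpha n$ edges. Almost none of the remaining edges can then be predicted from those revealed before it. This resembles the density-restoring decompositions of [7], with deletion in place of conditioning.

Second, we show that an unpredictable edge sees the encoders as independent channels, up to time sharing. We use the pinning lemma of [10, 12], in the spirit of rigorous cavity calculations [2, 5]. Those calculations rely on an explicit random graph model, which we do not have. To replace it, we pin the posterior marginals themselves as well as the symbols.

Third, the chain rule converts this local statement into rate bounds. To obtain the whole region, we take the test channel of each encoder from a different chain-rule expansion.

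## 7 Discussion

For simple networks, the multivariate bottleneck with binning describes exactly what encoders can achieve as their slack grows and their alignment vanishes. A fixed gain over it, or over the Berger–Tung region, costs on the order of $\log w$ nats of alignment per sample.

Our results have three limits. The factor $1-\alpha$ is optimal over all sources, but we do not determine the region of a given source at $\alpha>0$. In particular, we do not solve the fully aligned problem. We also give no explicit rate for $\varepsilon(w)$. Finally, Theorem 4.1 excludes networks in which one message serves several contexts. There, difficulties arise already with a single encoder, where alignment plays no role.

## A Proofs

We prove the two converses together. Until Section A.6, $o(1)$ refers to $w\to\infty$ with auxiliary constants fixed. It is uniform in $n\ge w$, the lists, the code, and the weights introduced below.

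### A.1 Reduction to sets of matchings

Fix the encoders and the lists, and give each matching a *score* $\psi(\tau)$.

For Theorem 4.1, the score is the block Lagrangian under $\tau$, and $\psi^*=\mathcal L^*$.

For Theorem 5.1, fix nonnegative weights $(\mu,\nu)$ with total sum 1. Put $\psi(\tau)=\mu\cdot R+\nu\cdot D(\tau)$, with optimal decoders, and $\psi^*=\min_{\mathcal R}(\mu\cdot R+\nu\cdot D)$. The set $(1-\alpha)\mathcal R$ is closed, convex and upward closed, so it is determined by these weighted inequalities.

In both cases it suffices to show that
$$E\psi(\tau)\ge\psi^*-c\alpha-o(1),\tag{1}$$
where $c=\psi^*$ in the second case. In the first case the scores are bounded below, and we take $c$ large. Thus $\psi\ge\psi^*-c$ always.

**Proposition A.1:** *If $\mathcal G$ is a set of $w^{(k-1-a)n}$ matchings that respect the lists, then $\max_{\mathcal G}\psi\ge\psi^*-ca-o(1)$.*

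This implies (1). Rank the matchings that respect the lists by increasing score, and write the rank of $\tau$ as $w^{(k-1-a(\tau))n}$. Applying the proposition to the initial segment that ends at $\tau$ gives $\psi(\tau)\ge\psi^*-ca(\tau)-o(1)$. Comparing the law of $\tau$ with the law proportional to $1/\mathrm{rank}$ gives
$$H(\tau)\le E\log\mathrm{rank}(\tau)+\log(1+kn\log w).$$
Hence $Ea(\tau)\le\alpha+o(1)$, and (1) follows.

To prove the proposition, fix $0<\delta<\frac14$. We prove it with an additional error $O(\delta)$ and then let $\delta\to0$. Since $\psi\ge\psi^*-c$, we may assume $a\le1-4\delta$. We construct a random $\tau\in\mathcal G$ and bound its expected score.

### A.2 Unpredictable edges

Let $\mathcal G_N$ be the family of $N$-edge subsets of members of $\mathcal G$. Put $\lambda=\sqrt{\log w}$ and $L=e^{\lambda/2}$. Choose $N\in\{0,\dots,n\}$ to maximize
$$\log|\mathcal G_N|-N\big((k-2)\log w+\lambda\big).\tag{2}$$
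Draw $F$ uniformly from $\mathcal G_N$, and let $\tau$ be a fixed extension of $F$ in $\mathcal G$. An independent uniform ordering of the positions of array 1 orders the edges of $F$ as $e_1,\dots,e_N$. Let $X^i$ be the sample on $e_i$.

Let $\Xi$ consist of the positions not covered by $F$ and the array entries there. It does not say how these positions are matched. Put $\Omega_l=(\Xi,e_1,\dots,e_l)$, and let $\kappa_l$ be the law of $e_{l+1}$ given $\Omega_l$. An edge $r$ is *predictable* at step $l$ if
$$\kappa_l(r_j\mid r_1,\dots,r_{j-1})>1/L\quad\text{for some }j.$$
Let $p_l$ be the probability that $e_{l+1}$ is predictable.

**Lemma A.2:** *$N\ge(1-a)n-o(n)$ and $\sum_lp_l=o(n)$.*

**Proof:** We have $\log|\mathcal G_N|\le n\log2+(k-1)N\log w$. Comparing (2) with its value at $n$ gives
$$n\log2+N\log w\ge(1-a)n\log w-n\lambda,$$
which is the first claim.

The first coordinate of $e_{l+1}$ is uniform on $N-l$ positions. So it causes predictability in at most $L=o(n)$ steps. Let $M$ be the number of edges that are predictable through some $j\ge2$. Given the ordering of array 1, we can describe $F$ by three items.

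1. The value of $\Xi$, the indices of these $M$ edges, and a responsible coordinate for each. There are $e^{O(n)}$ possibilities. This determines all first coordinates.
2. The other edges, which form a member of $\mathcal G_{N-M}$.
3. The $M$ edges, in order and one coordinate at a time. The responsible coordinate has at most $L$ possible values, and each of the other $k-2$ unknown coordinates has at most $w$.

Since $F$ is uniform and independent of the ordering,
$$\log|\mathcal G_N|\le E\log|\mathcal G_{N-M}|+EM\,\big((k-2)\log w+\log L\big)+O(n).$$
By the maximality of $N$, this gives $EM\,(\lambda-\log L)\le O(n)$. Hence $EM=O(n/\lambda)$. ∎

Let $P_j$ be the law of $U_j$. On the product of the supports, define the bounded function
$$K(u)=\frac{P(U_1=u_1,\dots,U_k=u_k)}{\prod_jP_j(u_j)}.$$
Write $\xi(r)=(\xi_1(r_1),\dots,\xi_k(r_k))$.

At step $l$, call the positions of $e_{l+1},\dots,e_N$ *hidden*. The set of hidden positions in each array is determined by $\Omega_l$. Let $\Lambda_l$ be the array entries at these positions. Given $\Omega_l$, the hidden entries of any one array $j$ are i.i.d. with law $P_j$. Let $\Delta_l$ be the multi-information of the $k$ hidden subarrays given $\Omega_l$.

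**Lemma A.3:** *There is an $l$ with $\delta^3n\le N-l\le2\delta^3n$ such that $p_l=o(1)$, $\Delta_l=o(n)$, and*
$$E\sum_r\big|P(e_{l+1}=r\mid\Omega_l,\Lambda_l)-\kappa_l(r)K(\xi(r))\big|=o(1).\tag{3}$$

**Proof:** Put $s_l=\sum_r\kappa_l(r)K(\xi(r))$. Given $\Omega_l$, draw $r$ and $r'$ from $\kappa_l$, independently of each other and of everything else. Expose their $2k$ coordinates in turn. In order to lie on a new edge of $\tau$, each coordinate must avoid at most $2k$ positions. So the coordinates lie on $2k$ different edges except with probability $O(p_l+1/L)$. On that event their entries are independent with laws $P_j$, and $K$ has mean 1 under the product of these laws. Therefore
$$E(s_l-1)^2=O(p_l+1/L),\qquad\text{and so}\qquad\sum_lE|s_l-1|=o(n).$$

Let $\chi_l\ge0$ be the expected KL divergence of $P(e_{l+1}=\cdot\mid\Omega_l,\Lambda_l)$ from the law $\kappa_l(r)K(\xi(r))/s_l$. Since $\xi(e_{l+1})$ has the law of $(U_1,\dots,U_k)$,
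$$\chi_l=I(e_{l+1};\Lambda_l\mid\Omega_l)-\mathcal I(U_1,\dots,U_k)+E\log s_l.$$
We also have
$$\Delta_l=(N-l)\sum_jH(U_j)-H(\Lambda_l\mid\Omega_l),$$
$$H(\Lambda_l\mid\Omega_{l+1})=H(U_1,\dots,U_k)+H(\Lambda_{l+1}\mid\Omega_{l+1}).$$
Together these give
$$\Delta_l-\Delta_{l+1}+\chi_l=E\log s_l\le E|s_l-1|.$$
Now sum, using $\Delta_N=0$ and $\Delta_l\ge0$. Every $\Delta_l$ is $o(n)$, and $\sum_l\chi_l=o(n)$. So some $l$ in the stated range has $p_l+\chi_l=o(1)$, and Pinsker's inequality gives (3). ∎

From now on $m=l+1$ for this $l$.

### A.3 Decoupling

Part (a) of the next lemma is the pinning lemma of [10, 12].

**Lemma A.4:** *Let $g(1),\dots,g(M)$ take at most $b$ values each. Draw $\theta$ uniformly from $[0,t]$, where $t\le\frac12$, and select each index with probability $\theta$, independently of $(g,Y)$. Let $g_\theta$ consist of $\theta$, the selected indices and their values. Then $\sum_sI(g(s);S\mid Y,g_\theta)$ is at most*

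*(a) $H(S\mid Y)/t$, if $\theta$ and the selection are independent of $(g,Y,S)$;*

*(b) $H(S\mid Y)/t'+(t'/t)M\log b$, for arbitrary $S$ and every $0<t'\le\frac12$.*

**Proof:** (a) Consider $I(S;g_\theta\mid Y)$ as a function of the value of $\theta$. Its derivative is the sum over $s$ of the information between $S$ and $g(s)$, given $Y$ and the selected values other than $g(s)$. This dominates the sum in the lemma at that value of $\theta$. Integrate over $[0,t]$.

(b) Let $f(\theta)=\sum_sH(g(s)\mid Y,g_\theta)$ at a fixed value of $\theta$. This function is nonincreasing and lies in $[0,M\log b]$. Make a fresh selection, with a rate uniform on $[0,t']$, and apply (a) to it. The two selections together have rate at most $\theta+t'$, so
$$\sum_sH(g(s)\mid Y,g_\theta,S)\ge Ef(\theta+t')-H(S\mid Y)/t'.$$
Finally, $Ef(\theta)-Ef(\theta+t')\le(t'/t)M\log b$. ∎

We now make the encoders *leak*. Draw one $\theta$ uniformly from $[0,\delta]$, and let each message $T_j$ also reveal each entry of $\xi_j$, with its position, with probability $\theta$. All information quantities below are conditional on $\theta$. The leak raises the rates by $O(\delta)$ and worsens no other term of the score. So it suffices to treat the leaky code.

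Put $\Omega=(\Omega_m,\theta)$. The samples $X^{\le m}$ are i.i.d. and independent of $\Omega$. A *view* of sample $i\le m$ is a variable
$$C=(\Omega,\ T_J,\ f),$$
where $f$ is a fixed function of the samples $X^{i'}$ with $i'\le m$ and $i'\ne i$. We write $C\preceq C'$ if $J\subseteq J'$ and $f$ is a function of $f'$.

**Lemma A.5:** *Fix $i\le m$ and a bounded number of views of sample $i$. There are a variable $Q$ independent of $X\sim P$, and independent channels $P(W_j\mid U_j,Q)$ with outputs $W_j=(W_j^C)_C$, such that the following hold.*

1. *$W_j^C$ is constant if $j$ is not in the set $J$ of the view $C$.*
2. *$W_j^C$ is a function of $W_j^{C'}$ if $C\preceq C'$.*
3. *With $W^C=(W^C_j)_j$, the laws of the posteriors $P(X^i=\cdot\mid C)$ and $P(X=\cdot\mid Q,W^C)$ are at Wasserstein distance $o(1)$, uniformly over $i$ and the views.*

In particular, conditional entropies of parts of the sample, and Bayes risks, agree up to $o(1)$.

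**Proof:** The edges are exchangeable, so assume $i=m$. Put $Y_0=(\Omega_{m-1},\theta)$ and $Y_C=(Y_0,T_J,f)$. Thus $C=(Y_C,e_m)$. In this proof, hidden positions are those of step $m-1$.

Fix $\epsilon>0$. For a hidden position $s$ of array $j$, define a probability vector $a_j^C(s)$ as follows. If $j\in J$, it is $P(\xi_j(s)=\cdot\mid Y_C)$, rounded to a finite $\epsilon$-net of the simplex. If $j\notin J$, it is $P_j$. The *color* of the position is
$$g_j(s)=\big(\xi_j(s),(a_j^C(s))_C\big).$$
The number of colors is bounded. Select hidden positions independently, with a rate drawn uniformly from $[0,L^{-1/2}]$. Let $\zeta$ consist of the rate, the selection and the selected colors. Given the selection, these colors have entropy $o(n)$.

Define a reference law $\bar P$ by drawing an edge $r$ from $\kappa_{m-1}$, independently of everything else given $\Omega_{m-1}$. Under the true law, take $r=e_m$. Under either law, put
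$$Z=\xi(r),\qquad Q=(Y_0,\zeta,r),\qquad W_j^C=\big(a_j^{C'}(r_j)\big)_{C'\preceq C}.$$
Properties 1 and 2 hold by construction.

*Step 1: independence under $\bar P$.* Let $Y$ be $Y_0$ or some $Y_C$. Fix $Y_0$ and $r_1,\dots,r_{j-1}$, and let $S$ be the colors of these $j-1$ positions. By Lemma A.4(a),
$$\sum_sI(g_j(s);S\mid Y,\zeta)=O(L^{1/2}).$$
Now average over $s=r_j$. Positions of conditional probability at most $1/L$ contribute $O(L^{-1/2})$. The others contribute $O(p_{m-1})$ on average. Summing over $j$, the colors $g_1(r_1),\dots,g_k(r_k)$ have multi-information $o(1)$ given $(Y,\zeta,r)$.

*Step 2: marginals under $\bar P$.* Given $Y_0$, the coordinate $r_j$ is uniform on the hidden positions of array $j$. There are at least $\delta^3n$ of them.

Suppose that $j\in J$. Apply Lemma A.4(b) to the leak of the arrays in $J$. Take $S$ to be the colors in $\zeta$, condition on the independent selection that defines $\zeta$, and let $t'\to0$ slowly. This gives
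$$\sum_sI(\xi_j(s);\zeta\mid Y_C)=o(n).$$

Suppose instead that $Y=Y_0$, or that $Y=Y_C$ with $j\notin J$. Then $Y$ is generated from $Y_0$, the other hidden subarrays, and independent variables. The hidden entries of array $j$ are i.i.d. given $Y_0$, so
$$\sum_{s\text{ hidden}}I(\xi_j(s);Y,\zeta\mid Y_0)\le\Delta_{m-1}+o(n)=o(n).$$

By Pinsker's inequality, Steps 1 and 2 give two approximations in total variation:
$$\bar P(Q,Z,W)\approx\bar P(Q)\prod_jP_j(Z_j)\,\bar P(W_j\mid Z_j,Q),\tag{4}$$
$$\bar P(Y_C,\zeta,r,Z)\approx\bar P(Y_C,\zeta,r)\prod_ja_j^C(r_j)(Z_j).\tag{5}$$
The error is $o(1)$ in (4) and $O(\epsilon)+o(1)$ in (5).

*Step 3: return to the true law.* Given $(\Omega_{m-1},\Lambda_{m-1})$, the variables $X^{<m},\theta,T,\zeta$ are independent of $r$ under both laws. By (3), the true joint law of all these variables is therefore within $o(1)$ of $K(Z)\bar P$.

Multiply (4) by the bounded function $K(Z)$. The true law of $(Q,Z,W)$ is then within $o(1)$ of
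$$\bar P(Q)\,P(U=Z)\prod_j\bar P(W_j\mid Z_j,Q).$$
This law defines the variable $Q$ and the channels of the lemma.

Next multiply (5) by $K(Z)$. The true posterior of $Z$ given $(Y_C,\zeta,r)$ is then within $O(\epsilon)+o(1)$, in mean, of the law proportional to
$$K(z)\prod_ja_j^C(r_j)(z_j).$$
This law is determined by $C$, and also by $(Q,W^C)$. Both of these are functions of $(Y_C,\zeta,r)$. By Jensen's inequality, the posteriors given $C$ and given $(Q,W^C)$ are at least as close to it.

Finally, $X^m$ depends on all these variables only through $Z$. Letting $\epsilon\to0$ slowly proves property 3. ∎

We need one more fact. The arrays are determined by $\Omega$, $\Lambda_m$ and $X^{\le m}$. Consequently:

$(*)$ Given $(\Omega,\Lambda_m)$, the pair $(X^{\le m},T)$ is independent of $\tau$, the list $e_1,\dots,e_N$, and the other $n-m$ samples.

### A.4 Proposition A.1 for distortion

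Let $D=E\,D(\tau)$, let $m_0=\lceil\delta n\rceil$, and put $\Omega'=(\Omega,X^{\le m_0})$. Relabel the encoders so that $0=\mu_0\le\mu_1\le\dots\le\mu_k$, and put $S_j=\{j,\dots,k\}$. For $m_0<i\le m$, apply Lemma A.5 to the views
$$C_S=(\Omega',T,U_S^{<i}),\qquad C'_S=(\Omega',T_{\bar S},U_S^{<i}),\qquad S\in\{\emptyset,S_1,\dots,S_k\}.$$
Choose the test channels $\hat W_j=W_j^{C_{S_j}}$. We suppress their dependence on $i$.

*Rates.* Let $S=S_j$. The encoders are independent given their arrays, so
$$\begin{aligned}n\sum_{j'\in S}R_{j'}&\ge I(T_S;U_S^{\le m}\mid\Omega',T_{\bar S})\\&=\sum_{m_0<i\le m}\big[H(U_S^i\mid C'_S)-H(U_S^i\mid C_S)\big]\\&\ge\sum_{m_0<i\le m}I\big(W_S^{C_S};U_S\mid Q,W_{\bar S}^{C_S}\big)-o(n).\end{aligned}$$
The last step uses Lemma A.5, by which $W^{C'_S}$ is a function of $W_{\bar S}^{C_S}$.

For $j'\ge j$, the variable $\hat W_{j'}$ is a function of $W_{j'}^{C_S}$. For $j'<j$, it determines $W_{j'}^{C_S}$. The information in the last line decreases when the outputs in $S$ are coarsened. It also decreases when the outputs in $\bar S$ are refined, because the two groups are independent given $(U_S,Q)$. Therefore
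$$n\sum_{j'\ge j}R_{j'}\ge\sum_{m_0<i\le m}I(\hat W_{S_j};U_{S_j}\mid Q,\hat W_{<j})-o(n).\tag{6}$$

*Distortions.* By symmetry and nonnegativity, the decoder's expected distortion on each edge $e_i$ is at most $nD_t/N$. By $(*)$, the same bound holds for the Bayes risk of $X^i$ given $(\Omega,\Lambda_m,T)$, for $i\le m$.

We have $H(\Lambda_m\mid\Omega)=O(\delta^3n)$. By the chain rule, some $i_0\le m_0$ satisfies
$$I(X^{i_0};\Lambda_m\mid\Omega,T,X^{<i_0})=O(\delta^2).$$
By Pinsker's inequality, the Bayes risk of $X^{i_0}$ given $(\Omega,T,X^{<i_0})$ is at most $nD_t/N+O(\delta)$ for every $t$. Exchanging $i_0$ and $i$ gives this bound for $X^i$ given $C_\emptyset$, for each $i>m_0$. Since $\hat W$ determines $W^{C_\emptyset}$, the risk of $X$ given $(Q,\hat W)$ is at most
$$nD_t/N+O(\delta)+o(1).\tag{7}$$

*Conclusion.* For each value of $Q$, consider the rates $I(\hat W_j;U_j\mid\hat W_{<j})$. Conditioning on further outputs can only lower each of them, so they satisfy all the Berger–Tung constraints. Their weighted sum is
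$$\sum_j(\mu_j-\mu_{j-1})\,I(\hat W_{S_j};U_{S_j}\mid\hat W_{<j}).$$
This sum plus the weighted Bayes risks is thus at least $\psi^*$. Average over $Q$, sum over $i$, and use (6), (7) and $m\le N$:
$$(m-m_0)\,\psi^*\le n(\mu\cdot R+\nu\cdot D)+O(\delta n)+o(n).$$
Since $m-m_0\ge(1-a)n-O(\delta n)-o(n)$, the proposition follows with $c=\psi^*$. ∎

### A.5 Proposition A.1 for the bottleneck

Bold letters denote all $n$ values of an observed variable. We write $\simeq$, $\lesssim$ and $\gtrsim$ for relations that hold up to $O(n-m)+o(n)$. For $J\subseteq[k]$ and $A\subseteq X$,
$$H(\mathbf X\mid\tau,T_J,\mathbf A)\simeq H(X^{\le m}\mid\Omega,T_J,A^{\le m}).\tag{8}$$
Indeed, by $(*)$, both sides are within $O(n-m)$ of $H(X^{\le m}\mid\Omega,\Lambda_m,T_J,A^{\le m})$.

For each $i\le m$, apply Lemma A.5 to all the views
$$C(J,A)=(\Omega,\ T_J,\ X^{<i},\ A^{i+1},\dots,A^m).$$
Expanding the right side of (8) by the chain rule gives
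$$I(T_J;\mathbf X\mid\mathbf A,\tau)\simeq\sum_{i\le m}I(W^{C(J,A)};X\mid A,Q).\tag{9}$$
For $T_j$ in the context $T_J\cup A_J$, choose $\hat W_j=W_j^{C(J,A_J)}$. This choice is unambiguous because $G_{out}$ is simple. We bound each kind of term in the Lagrangian.

*Costs.* For each context, (9) gives
$$n\sum_{j\in J}R_j\ge I(T_J;\mathbf X\mid\mathbf A_J,\tau)\simeq\sum_iI(\hat W_J;X\mid A_J,Q).$$

*An observed node $B$ with parents $T_J\cup A_J$.* Subtract (8) for $A_J\cup\{B\}$ from (8) for $A_J$. Then expand by the chain rule and enlarge the conditioning:
$$H(\mathbf B\mid\tau,T_J,\mathbf A_J)\simeq H(B^{\le m}\mid\Omega,T_J,A_J^{\le m})\ge\sum_iH\big(B^i\mid A_J^i,C(J,A_J)\big).$$
Hence
$$I(\mathbf B;T_J,\mathbf A_J\mid\tau)\lesssim\sum_iI(B;\hat W_J,A_J\mid Q).$$

*A node $T_h$ with parents $T_J\cup A$.* Here either $J$ is empty or $A=A_J$, and the context of $T_h$ is $\{T_h\}$. The encoders are conditionally independent, so
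$$I(T_h;T_J,\mathbf A\mid\tau)=I(T_h;\mathbf X\mid\tau)+I(T_J;\mathbf X\mid\mathbf A,\tau)-I(T_h,T_J;\mathbf X\mid\mathbf A,\tau).$$
Apply (9) to all three terms. The view $C(J\cup\{h\},A)$ dominates both $C(\{h\},\emptyset)$ and $C(J,A)$, so its outputs determine $(\hat W_h,\hat W_J)$. The same identity for one sample then gives
$$I(T_h;T_J,\mathbf A\mid\tau)\lesssim\sum_iI(\hat W_h;\hat W_J,A\mid Q).$$

Terms that involve no compression variable equal $n$ times their single-letter values. For every $i$ and every value of $Q$, the channels $\hat W_j$ have $\mathcal L^\flat\ge\mathcal L^*$. Adding the bounds gives
$$nE\psi(\tau)\gtrsim m\mathcal L^*.$$
Finally, $n-m\le an+2\delta^3n+o(n)$, and the constant in $O(n-m)$ does not depend on $\delta$. This proves the proposition, and with it both converses. ∎

### A.6 Achievability

We use the Slepian–Wolf theorem in its random binning form [4, 14]. Suppose that i.i.d. sequences $\mathbf W_j$, $j\in J$, are hashed by independent uniform random maps at rates $\rho_j$. If
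$$\sum_{j\in S}\rho_j>H(W_S\mid W_{J\setminus S},A)\quad\text{for all nonempty }S\subseteq J,$$
then the sequences can be recovered from the maps, the hash values and $\mathbf A$ with vanishing error probability. A decoder that knows $\tau$ has the same error probability under every matching.

Given single-letter channels, encoder $j$ applies its channel to each entry of $\xi_j$. It sends a random hash of the result, together with the hash map. If $\rho_j>H(W_j\mid U_j)$, then $\mathbf W_j$ is recoverable from $(T_j,\xi_j)$. By Fano's inequality,
$$R_j\le\rho_j-H(W_j\mid U_j)+o(1).$$

For Theorem 4.1 and $j\in J$, take
$$\rho_j=H\big(W_j\mid A_J,(W_{j'})_{j'\in J,\,j'<j}\big)+\epsilon.$$
The rates in $J$ then sum to at most $I(W_J;X\mid A_J)+k\epsilon+o(1)$. Each context determines its sequences $\mathbf W_J$ up to entropy $o(n)$. So each term of $\mathcal I^{G_{out}}$ is at least $n$ times its single-letter value, less $o(n)$. Taking nearly optimal channels and letting $\epsilon\to0$ gives $\mathcal L_n\le\mathcal L^*+o(1)$.

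For Theorem 5.1, suppose that $(R,D)$ satisfies the constraints for given channels, and take $\rho_j=R_j+H(W_j\mid U_j)+\epsilon$. The Berger–Tung constraints are then the Slepian–Wolf conditions. The decoder recovers $\mathbf W$ and applies the maps $\phi_t$. For convex combinations, divide all arrays into the same finitely many intervals, and use a separate code on each. Shuffle within windows that lie inside these intervals and have length $\Theta(w)$, at most $w$. The alignment is then $O(1/\log w)$. ∎
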